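# A Nearly Instance-Optimal Parallel Algorithm for Joining Sparse Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the massively parallel computation (MPC) model, a simple formula gives the optimal load of every cartesian product. We determine the data on which the same formula governs *every* join. Let $m$ be the input size and $p\le m^{1-\epsilon}$ the number of machines. Set $L_{cp}=\max_U (N_U/p)^{1/|U|}$, where $N_U$ is the size of the result's projection on the attribute set $U$. We give a randomized constant-round algorithm that evaluates any constant-size natural join with load $\tilde O(m/p+L_{cp})$, provided that the graph formed by the data lies in a fixed class of bounded expansion, such as the planar graphs. Up to a polylogarithmic factor and the additive term $m/p$, no constant-round algorithm does better on any instance, even if it knows the instance up to a renaming of the values. On a subgraph-closed class, the bound can be met for all joins within a factor $m^\delta$, for every $\delta>0$, exactly when the class is nowhere dense. The main tool is a *weighted hub theorem*, which provides a constant-round substitute for the vertex orderings of sparse graph theory. As an application, the occurrences of a fixed planar pattern without isolated vertices can be enumerated in planar graphs with load $\tilde O(m/p^{1/f})$, where $f$ is the pattern's flap number.

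## 1. Introduction

Ketsman, Suciu, and Tao [KST22] showed that every join on binary relations can be computed on $p$ machines with load $\tilde O(m/p^{1/\rho})$, where $\rho$ is the fractional edge covering number. Their algorithm exposes two sources of difficulty. Once the frequent values have been fixed, there remains a cartesian product on the "isolated" attributes and a skew-free join on the others. The first part is understood on every instance. The second is understood in the worst case, which is attained by dense, clique-like data. This suggests a question: *on which data is the cartesian product the only source of difficulty?* We answer it for all classes of data graphs that are closed under subgraphs.

### 1.1. Problem Definition

**Joins.** A join $\mathcal Q$ is a set of relations. Each $R\in\mathcal Q$ is a set of tuples over a non-empty attribute set $\mathit{scheme}(R)$ of any arity. We write $\mathit{attset}(\mathcal Q)$ for the union of the schemes, $k$ for its size, and $m$ for the total number of tuples. Both $k$ and $|\mathcal Q|$ are constants. Projections on an attribute set $U$ are written $\boldsymbol u[U]$ and $R[U]$. The result $\mathit{Join}(\mathcal Q)$ consists of the tuples $\boldsymbol u$ over $\mathit{attset}(\mathcal Q)$ such that $\boldsymbol u[\mathit{scheme}(R)]\in R$ for all $R\in\mathcal Q$.

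The *data graph* $G=(V,E)$ of $\mathcal Q$ has a vertex for each value in the input. Two distinct values are adjacent if they occur in a common tuple. Thus $|V|\le km$ and $|E|=O(m)$.

**Computation Model.** The input is spread evenly over $p\le m^{1-\epsilon}$ machines, for a constant $\epsilon>0$. A word has $\Theta(\log m)$ bits, and a value occupies $O(1)$ words. An algorithm runs a constant number of rounds, each consisting of free local computation and an exchange of messages. Its *load* is the maximum number of words that a machine receives. Every result tuple must be produced by at least one machine, and no other tuple may be produced.

We use $\tilde O$ to suppress factors polylogarithmic in $m$. "With high probability" (w.h.p.) means with probability at least $1-m^{-b}$ for any desired constant $b$.

**The Cartesian Product Bound.** Define
$$
L_{cp}(\mathcal Q)=\max_{\emptyset\ne U\subseteq \mathit{attset}(\mathcal Q)}\left(\frac{|\mathit{Join}(\mathcal Q)[U]|}{p}\right)^{1/|U|}. \tag{1.1}
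$$
When $\mathcal Q$ is a cartesian product of non-empty unary relations, (1.1) is the load in [KST22, Lemma 3.1]. In general, it expresses the fact that $t$ values can form at most $t^{|U|}$ tuples over $U$.

### 1.2. Previous Results

The worst-case load of a join is $\Omega(m/p^{1/\rho})$ [KBS16]. This has been matched, up to a polylogarithmic factor, for binary joins [KST22] and for acyclic joins [Hu21]. For arbitrary joins, the best upper bound we know is $\tilde O(m/p^{1/\kappa})$, where $\kappa\ge\rho$ is the reduced quasi vertex-cover number [FFK26].

The work closest to ours is by Hu and Yi [HY19]. They extended the cartesian product formula to a per-instance lower bound, which resembles (1.1) but ranges over sets of relations. They matched it for *r-hierarchical* joins and proved that it cannot always be matched for any other acyclic join, such as the path of three relations. For a result of size $\mathrm{OUT}$, they obtained load $O(m/p+\sqrt{\mathrm{OUT}/p})$ for r-hierarchical joins and $O(m/p+\sqrt{m\cdot\mathrm{OUT}}/p)$ for acyclic joins. For the triangle join they proved a lower bound of $\tilde\Omega(\min\{(m+\mathrm{OUT})/p,\ m/p^{2/3}\})$. Their lower bounds concern algorithms that treat tuples as indivisible. All these results restrict the query and leave the data arbitrary. We do the opposite.

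Query evaluation on sparse data is well understood sequentially [NO12, KS13]. The standard method first computes a vertex ordering or a low-treedepth coloring. Its distributed and circuit implementations use logarithmically many rounds or layers [NO16, PST18, BFF+24]. In MPC, even the first step, an orientation of low out-degree, takes $\mathrm{poly}(\log\log m)$ rounds in [GG26]. For triangles in graphs of bounded arboricity, Biswas et al. [BEL+22] achieved linear load in $O(\log\log m)$ rounds, and Liu and Seshadhri [LS24] reduced the number of rounds to a constant.

### 1.3. Our Contributions

Our main result (Theorem 6.3) is a randomized constant-round algorithm that evaluates any join with load
$$
\tilde O\big(c^{O(1)}\,(m/p+L_{cp}(\mathcal Q))\big)\quad\text{w.h.p.}
$$
Here $c$ is the weak $k$-coloring number of the data graph (Section 2), which the algorithm need not know. The number $c$ is a constant on every class of *bounded expansion*. Examples are the planar graphs, the graphs excluding a fixed minor, and the graphs of bounded degree. On such data, every join, cyclic or not, thus obeys the bound $\tilde O(m/p+\sqrt{\mathrm{OUT}/p})$ of a join of two relations.

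Two lower bounds complement the algorithm.

- On *every* instance, an algorithm that must work under all renamings of the values has load $L$ with $L+m/p=\Omega(L_{cp})$ (Theorem 7.2). On classes of bounded expansion, our algorithm is therefore instance-optimal up to a polylogarithmic factor and the $m/p$ words that each machine holds initially.
- On a subgraph-closed class that is *nowhere dense*, our load is within a factor $O(m^\delta)$ of $m/p+L_{cp}$ for every $\delta>0$. On any other subgraph-closed class, some binary join forces all algorithms to miss that bound by a polynomial factor (Theorem 7.3).

**Overview of Our Techniques.** The heavy values of [KST22] form one global list. We give each value $v$ its own list $\Lambda(v)$. We require every small connected set of values to contain a *hub*, that is, a member that appears in the lists of all the members. Deleting the hub from a result tuple and recursing on the remaining components eventually isolates every attribute. This rewrites the join as a union of $O(1)$ hierarchical joins, which are nested cartesian products (Section 4).

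Lists of size at most $c$ always exist, but we do not know how to find them in constant rounds. Nor does it suffice for the lists to be short on average, because the few values with long lists may occur in almost all result tuples. The weighted hub theorem (Theorem 5.1) resolves this. For *any* prescribed polynomially bounded weights, it finds in constant rounds lists whose sizes have a small weighted $q$-th moment, for any constant $q$.

We apply the theorem twice. The first application uses uniform weights and lets us estimate how often each value occurs in each projection of the result, without computing the result. The second uses these estimates as weights. It keeps the cartesian products of the rewritten joins about as small as the projections in (1.1). That statement (Lemma 6.2) plays the role that the isolated cartesian product theorem plays in [KST22].

### 1.4. An Application: Subgraph Enumeration

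On classes of bounded expansion, the same guarantees hold for enumerating the occurrences of a fixed pattern without isolated vertices (Corollary 7.4). For planar patterns in planar graphs, the worst-case exponent $1/\rho$ improves to $1/f$, where $f$ is the *flap number* of Huynh, Joret, and Wood [HJW22]. Every 3-connected planar pattern has $f=1$. The cube, for instance, needs load $\Omega(m/p^{1/4})$ in general graphs, but only $\tilde O(m/p)$ in planar graphs. No planar embedding is required.

### 1.5. Remarks

Several ingredients have known ancestors.

- Lemma 2.2 extends an inequality of Chiba and Nishizeki [CN85], on which [LS24] rests, from edges to the path systems used to define admissibility [Dvo13].
- Our lists resemble 2-hop labels [CHKZ03], and their use in Section 4 follows the low-treedepth method [NO12].
- The sampling in Lemma 5.2 is in the style of [Cla95, LMSV11].
- Lemma 6.1 is a product form of Cohen's estimator [Coh97]; see also the coarse counting of [DLM22].
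- Optimality up to renaming is analogous to the order-oblivious optimality of [ABC17].

## 2. Sparse Graphs and the Fan Inequality

Fix a linear order on the vertices of a graph. A vertex $u$ is *weakly $r$-reachable* from $v$ if some path from $v$ to $u$ with at most $r$ edges has $u$ as its smallest vertex. The path may be trivial. The *weak $r$-coloring number* $\mathrm{wcol}_r$ is the minimum, over all orders, of the largest number of vertices weakly $r$-reachable from one vertex [KY03].

A class of graphs has *bounded expansion* if and only if $\mathrm{wcol}_r$ is bounded on the class for each $r$ [Zhu09]. The *$r$-subdivision* of a graph replaces each edge by a path with $r$ internal vertices. A subgraph-closed class is *nowhere dense* if, for each $r\ge1$, it omits the $r$-subdivision of some graph. All classes are taken to be closed under isomorphism.

**Lemma 2.1** ([NO11, NO12])**.** *In a nowhere dense class, the $n$-vertex graphs have $\mathrm{wcol}_r=O(n^\delta)$ for all fixed $r$ and $\delta>0$.*

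**Conventions.** From now on, $c=\mathrm{wcol}_k(G)$. We write $f\lesssim g$ if $f\le a\,c^a\,g$ for a constant $a$ independent of the data. Up to the end of Section 6, $m$ may be any known upper bound on the input size, and we assume that it exceeds a large constant. For a function $w$ on $V$, we set $w(V)=\sum_v w(v)$.

**Fans.** Let $w:V\to\mathbb R_{\ge0}$. A *climb* from $x$ is a walk $x,v_1,\dots,v_i$ in $G$ with $1\le i\le k$ that never returns to $x$ and has $w(v_i)\ge w(x)$. Its *body* is $\{v_1,\dots,v_i\}$. Let $\mathrm{fan}_w(x)$ be the largest number of climbs from $x$ with pairwise disjoint bodies.

**Lemma 2.2** (The fan inequality)**.** $\sum_{x\in V} w(x)\,\mathrm{fan}_w(x)\le 2c\cdot w(V)$.

*Proof.* Take an order attaining $c$, and let $W(v)$ be the set of vertices weakly $k$-reachable from $v$. For each $x$, fix $\mathrm{fan}_w(x)$ climbs with disjoint bodies. Each of them contributes $w(x)$ to the sum. Consider the smallest vertex $u$ of such a climb.

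If $u\ne x$, then $u$ lies in the body and in $W(x)$. By disjointness, at most $c$ of the climbs from $x$ are of this kind. Over all $x$, they contribute at most $c\cdot w(V)$.

If $u=x$, the last vertex $y$ satisfies $x\in W(y)$ and $w(x)\le w(y)$. The pair $(x,y)$ identifies the climb. Hence these climbs contribute at most $\sum_y|W(y)|\,w(y)\le c\cdot w(V)$. ∎

We will use fans as follows. From any set of climbs from $x$, pick a maximal subset with disjoint bodies. The union of these bodies has at most $k\cdot\mathrm{fan}_w(x)$ vertices and meets the body of every climb in the set.

## 3. Basic MPC Routines

For any $N\ge m$, the following tasks on at most $N$ items take $O(1)$ rounds and load $O(N/p)$ [Goo99, HYT19, HY19]:

- sorting, prefix sums, aggregation by key, predecessor search, and semi-joins;
- joining two relations, if the result has $O(N)$ tuples;
- moving each group of items to a single machine, if every group has $O(N/p)$ items.

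We call a procedure *linear* if it takes $O(1)$ rounds and has load $\lesssim m/p$ w.h.p.

A join is *hierarchical* if, for any two attributes, the sets of relations containing them are nested or disjoint.

**Lemma 3.1** ([HY19, Section 3])**.** *A hierarchical join $\mathcal Q'$ with at most $N$ tuples, where $N\ge m$, can be evaluated in $O(1)$ rounds with load*
$$
O\left(\frac Np+\max_{\emptyset\ne\mathcal S\subseteq\mathcal Q'}\left(\frac{|\mathit{Join}(\mathcal Q')[\mathit{attset}(\mathcal S)]|}{p}\right)^{1/|\mathcal S|}\right).
$$

In [HY19], $N$ is the exact input size. To pad a smaller input, give all relations a new attribute with value 0, and add the unary relation $\{0,\dots,N\}$ on that attribute.

## 4. Decomposing the Join Result by Hubs

**Hub Systems.** A *$j$-hub system* assigns a list $\Lambda(v)\subseteq V$ to each $v\in V$ so that the following holds. Every non-empty set $C$ of at most $j$ vertices that induces a connected subgraph contains a vertex $u$, called a *hub* of $C$, with $u\in\Lambda(v)$ for all $v\in C$. In particular, $v\in\Lambda(v)$.

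**Elimination Forests.** Let $H$ be the graph on $\mathit{attset}(\mathcal Q)$ in which two attributes are adjacent if they share a scheme. An *elimination forest* $F$ is obtained by choosing a root in each component of $H$, deleting it, and building its subtrees recursively from the components that remain. There are $O(1)$ such forests.

Let $\mathit{anc}(X)$ consist of $X$ and its ancestors in $F$, and let $\mathit{anc}(U)=\bigcup_{X\in U}\mathit{anc}(X)$. Of two adjacent attributes, one is an ancestor of the other. Therefore every scheme is contained in some $\mathit{anc}(X)$.

Fix a $k$-hub system $\Lambda$ and a forest $F$. For each attribute $X$, let $T_X$ contain the tuples $\boldsymbol u$ over $\mathit{anc}(X)$, with values in $V$, such that

- $\boldsymbol u(Y)\in\Lambda(\boldsymbol u(X))$ for every $Y\in\mathit{anc}(X)$, and
- $\boldsymbol u[\mathit{scheme}(R)]\in R$ for every $R\in\mathcal Q$ with $\mathit{scheme}(R)\subseteq\mathit{anc}(X)$.

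Set $\mathcal Q_F=\{T_X\mid X\in\mathit{attset}(\mathcal Q)\}$. An attribute $Y$ occurs in $T_X$ exactly when $X$ is in the subtree of $Y$, so $\mathcal Q_F$ is hierarchical.

***Example.*** Let $G$ be the complete bipartite graph with sides $\{s,t\}$ and $M$, and let $M'\subseteq M$. Consider the 4-cycle join with $R_{AB}=\{s\}\times M$, $R_{BC}=M\times\{t\}$, $R_{CD}=\{t\}\times M'$, and $R_{DA}=M'\times\{s\}$. The lists $\Lambda(v)=\{v,s,t\}$ form a hub system. Let $F$ have root $A$, whose child $C$ has children $B$ and $D$. Then $\mathcal Q_F$ fixes $(A,C)=(s,t)$ and leaves the cartesian product $M\times M'$. ∎

**Lemma 4.1.** $\mathit{Join}(\mathcal Q)=\bigcup_F\mathit{Join}(\mathcal Q_F)$. *If $\sum_v|\Lambda(v)|^k\lesssim m$, then the joins $\mathcal Q_F$ have $\lesssim m$ input tuples, and a linear procedure constructs them.*

*Proof.* Each $R\in\mathcal Q$ is enforced by some $T_X$, so $\mathit{Join}(\mathcal Q_F)\subseteq\mathit{Join}(\mathcal Q)$.

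Conversely, take $\boldsymbol u\in\mathit{Join}(\mathcal Q)$ and build $F$ from the top down. The values of $\boldsymbol u$ on a connected set of attributes form a connected set of at most $k$ vertices of $G$. As the root of each component, choose an attribute that carries a hub of these values. Then $\boldsymbol u(Y)\in\Lambda(\boldsymbol u(X))$ whenever $Y\in\mathit{anc}(X)$, and thus $\boldsymbol u\in\mathit{Join}(\mathcal Q_F)$.

At most $\sum_v|\Lambda(v)|^k$ tuples satisfy the first condition in the definition of $T_X$. We generate them one attribute at a time by two-relation joins, and then enforce the second condition by semi-joins. ∎

## 5. The Weighted Hub Theorem

A *weight function* maps $V$ to the integers in $[1,m^a]$, for some constant $a$. The hidden constants in this section may depend on $a$.

**Theorem 5.1** (The weighted hub theorem)**.** *Let $q\ge1$ be a constant integer. Given any weight function $w$, a linear procedure computes a $k$-hub system $\Lambda$ with*
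$$
\sum_{v\in V}w(v)\,|\Lambda(v)|^q\lesssim w(V)\qquad\text{and}\qquad\sum_{v\in V}|\Lambda(v)|^q\lesssim m .
$$
*The output always has these properties; only the load bound is probabilistic.*

Sections 5.1–5.3 prove the case $q=1$ by induction on the size of the connected sets. Section 5.4 derives the general case.

### 5.1. Cheap Lists

Let $d(v)=1+\deg_G(v)$, so that $d(V)=O(m)$. For any assignment $\Lambda$ of lists to vertices, put $\mathrm{cost}_w(\Lambda)=\sum_v w(v)|\Lambda(v)|$. We call $\Lambda$ *cheap for $w$* if $\mathrm{cost}_w(\Lambda)\lesssim w(V)$ and $\mathrm{cost}_d(\Lambda)\lesssim m$.

To *pad* $w$ is to replace it by the weight function $w'=d(V)\,w+w(V)\,d$. Since $w'(V)=2d(V)w(V)$, every $g:V\to\mathbb R_{\ge0}$ satisfies
$$
\sum_v w'(v)g(v)\lesssim w'(V)\ \Longrightarrow\ \sum_v w(v)g(v)\lesssim w(V)\ \text{ and }\ \sum_v d(v)g(v)\lesssim m. \tag{5.1}
$$
After padding, therefore, only the first requirement of cheapness needs to be checked.

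We prove the following statement for $j=1,\dots,k$.

> $\mathbf H_j$: for every weight function $w$, a linear procedure computes a $j$-hub system that is cheap for $w$.

The lists $\Lambda(v)=\{v\}$ establish $\mathbf H_1$.

### 5.2. From Hubs to Guards

A *$j$-guard system* assigns a list $\Gamma(x)\subseteq V\setminus\{x\}$ to each vertex $x$, so that every path with at most $j$ vertices and distinct ends $x,y$ meets $\Gamma(x)\cup\Gamma(y)$.

A maximal family of disjoint climbs at each vertex would yield such a system, and Lemma 2.2 would bound its cost. However, the climbs are too numerous to list. The next lemma deals with every vertex whose fan is not too large. Set $D=\lfloor m^{\epsilon/3}\rfloor$, so that $D^3\le m/p$.

**Lemma 5.2.** *Assume $\mathbf H_j$, where $j<k$. Given a weight function $w$, a linear procedure computes lists $\Gamma(x)\subseteq V\setminus\{x\}$ and labels each vertex as done, crowded, or unlucky, so that:*

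1. *$\mathrm{cost}_w(\Gamma)\lesssim w(V)$;*
2. *if $x$ is done, $\Gamma(x)$ meets every path with at most $j+1$ vertices from $x$ to a vertex $y\ne x$ with $w(y)\ge w(x)$;*
3. *if $x$ is crowded, $\mathrm{fan}_w(x)>D$;*
4. *w.h.p., no vertex is unlucky.*

*Proof.* Compute a $j$-hub system $\Lambda$ that is cheap for $w$. For each $x$, form the set of arcs
$$
A_x=\{(u,v)\mid \{u,v\}\in E,\ x\in\Lambda(u),\ v\ne x\}.
$$
We have $\sum_x|A_x|\le\mathrm{cost}_d(\Lambda)\lesssim m$, and one two-relation join produces all these sets. We annotate each arc with the weights of $x$, $u$, and $v$.

Let $\mathcal C_x$ be the set of climbs from $x$ that have at most $j$ arcs, all in $A_x$. We will construct a set $Z_x\subseteq V\setminus\{x\}$ of size $O(\mathrm{fan}_w(x))$, and label $x$ done only if $Z_x$ meets every climb in $\mathcal C_x$. The output is
$$
\Gamma(x)=(\Lambda(x)\setminus\{x\})\cup Z_x .
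$$

Property 1 then follows from Lemma 2.2. For Property 2, let $P$ be a path as described. The path $P-y$ has at most $j$ vertices and hence a hub $u$. If $u\ne x$, then $u\in\Lambda(x)\setminus\{x\}$. If $u=x$, then every vertex of $P-y$ has $x$ in its list, so $P\in\mathcal C_x$ and $Z_x$ meets $P$.

*Case $|A_x|\le D^3$.* Move $A_x$ to one machine. That machine picks a maximal subset of $\mathcal C_x$ with disjoint bodies, lets $Z_x$ be the union of these bodies, and labels $x$ done.

*Case $|A_x|>D^3$.* Start with $Z_x=\emptyset$, and say that a climb in $\mathcal C_x$ *survives* if it avoids $Z_x$. Run a constant number of phases, stopping early if nothing survives. A phase consists of three steps.

- Draw $D^3$ independent uniform samples from the surviving climbs, and move them to one machine.
- Pick a maximal subset of the samples with disjoint bodies.
- If the subset has more than $D$ members, label $x$ crowded and stop. Otherwise, add their bodies to $Z_x$.

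At the end, a vertex that is not crowded is labeled done if nothing survives, and unlucky otherwise. Property 3 is immediate. Each phase adds at most $j\cdot\mathrm{fan}_w(x)$ vertices, so $Z_x$ has the promised size.

For Property 4, fix the state at the start of a phase. Call a set of at most $jD$ vertices *bad* if more than a $1/D$ fraction of the survivors avoid it. A fixed bad set meets all the samples with probability at most $(1-1/D)^{D^3}\le e^{-D^2}$. There are at most $(|V|+1)^{jD}=e^{O(D\log m)}$ bad sets. The set added to $Z_x$ meets all the samples, so it is bad with probability $e^{-\Omega(D^2)}$. Thus, w.h.p., for all $x$ at once, every completed phase divides the number of survivors by at least $D$. As $|\mathcal C_x|\le j|V|^j$, a constant number of phases leaves no survivor.

It remains to implement the sampling. For each vertex $u$ occurring in $A_x$, let $N_0(x,u)$ be 1 if $w(u)\ge w(x)$ and 0 otherwise. For $1\le i\le j$, let
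$$
N_i(x,u)=\sum_{(u,v)\in A_x,\ v\notin Z_x}N_{i-1}(x,v).
$$
These numbers are computed by aggregation, and $N_i(x,x)$ counts the survivors with $i$ arcs. A sample first chooses its length $i\in[1,j]$ with probability proportional to $N_i(x,x)$. When it is at $u$ with $\ell$ arcs to go, it follows an arc $(u,v)\in A_x$ with $v\notin Z_x$, chosen with probability proportional to $N_{\ell-1}(x,v)$. Each choice is a predecessor search of a random integer among prefix sums. A phase draws at most $\sum_x|A_x|\lesssim m$ samples in total, so the procedure is linear. ∎

We handle the crowded vertices by raising their weights.

**Lemma 5.3.** *Assume $\mathbf H_j$, where $j<k$. For every weight function $w$, a linear procedure computes a $(j+1)$-guard system that is cheap for $w$.*

*Proof.* Pad $w$, set $w_1=w$, and choose a constant $T$ with $D^{T/4}>w(V)$. For $t=1,\dots,T$, apply Lemma 5.2 to $w_t$ and call the lists $\Gamma_t$. Obtain $w_{t+1}$ from $w_t$ by multiplying the weight of each crowded vertex by $D$. Property 3 and Lemma 2.2 give
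$$
w_{t+1}(V)\le w_t(V)+\sum_x w_t(x)\,\mathrm{fan}_{w_t}(x)\le 3c\cdot w_t(V). \tag{5.2}
$$

Call the run *good* if no vertex was ever unlucky and every vertex was crowded fewer than $T/2$ times. The machines can test this. After a good run, output $\Gamma(x)=\bigcup_t\Gamma_t(x)$. Any two vertices $x\ne y$ are both done in some iteration $t$. Property 2, applied to the one with the smaller weight under $w_t$, shows that $\Gamma$ is a $(j+1)$-guard system. Since $w\le w_t$, Property 1 and (5.2) yield
$$
\mathrm{cost}_w(\Gamma)\le\sum_t\mathrm{cost}_{w_t}(\Gamma_t)\lesssim w(V).
$$

If the run is not good, send $G$ and $w$ to one machine, at load $O(m)$. For every $x$, that machine picks a maximal family of climbs with disjoint bodies and lets $\Gamma(x)$ be the union of the bodies. This is a $(j+1)$-guard system, and it is cheap by Lemma 2.2.

Finally, we bound the load. If $3c>D^{1/4}$, then $m\lesssim1$, so even this fallback is linear. Otherwise, (5.2) gives $w_{T+1}(V)\le D^{T/4}w(V)<D^{T/2}$. All weights start at 1 or more, so no vertex is crowded $T/2$ or more times. By Property 4, the run is then good w.h.p. ∎

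### 5.3. From Guards to Hubs

**Lemma 5.4.** *For $j<k$, $\mathbf H_j$ implies $\mathbf H_{j+1}$.*

*Proof.* Pad $w$ and set $\Lambda_0(v)=\{v\}$. For $t=0,\dots,k^2-1$, define the weight function
$$
w_t(u)=\sum_{v:\,u\in\Lambda_t(v)}w(v).
$$
Use Lemma 5.3 to obtain a $(j+1)$-guard system $\Gamma_t$ that is cheap for $w_t$, and set
$$
\Lambda_{t+1}(v)=\Lambda_t(v)\cup\bigcup_{u\in\Lambda_t(v)}\Gamma_t(u).
$$
The output is $\Lambda_{k^2}$.

*Cost.* We have
$$
\sum_v w(v)\sum_{u\in\Lambda_t(v)}|\Gamma_t(u)|=\mathrm{cost}_{w_t}(\Gamma_t)\lesssim w_t(V)=\mathrm{cost}_w(\Lambda_t).
$$
By induction on $t$, all these quantities are $\lesssim w(V)$, and so is the cost of the output. By (5.1), the two-relation join that forms $\Lambda_{t+1}$ has $\lesssim m$ result tuples. The procedure is therefore linear.

*Existence of hubs.* Let $C$ be a connected set of at most $j+1$ vertices. The sum $\sum_{v\in C}|\Lambda_t(v)\cap C|$ is non-decreasing in $t$ and lies in $[1,k^2]$. Hence there is a $t<k^2$ such that $\Lambda_{t+1}(v)\cap C=\Lambda_t(v)\cap C$ for all $v\in C$.

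Call $S\subseteq C$ *closed* if $\Gamma_t(u)\cap C\subseteq S$ for every $u\in S$. By the choice of $t$, each set $\Lambda_t(v)\cap C$ with $v\in C$ is closed, and it contains $v$.

We claim that any two non-empty closed sets $S,S'$ intersect. Otherwise, take a shortest path from $S$ to $S'$ inside $C$, with ends $x\in S$ and $y\in S'$. By the guard property and symmetry, we may assume that the path contains a vertex $z\in\Gamma_t(x)$. Then $z\ne x$, and $z\in S$ because $S$ is closed. This contradicts the minimality of the path.

An intersection of closed sets is closed. Applying the claim repeatedly shows that $\bigcap_{v\in C}(\Lambda_t(v)\cap C)$ is non-empty. Any vertex in it is a hub of $C$. ∎

### 5.4. Higher Moments

**Proof of Theorem 5.1.** Pad $w$, and set $w_1=w$ and $T=kq+1$. For $t=1,\dots,T$, use $\mathbf H_k$ to obtain a $k$-hub system $\Lambda_t$ that is cheap for $w_t$, and set $w_{t+1}(v)=w_t(v)\,|\Lambda_t(v)|$. Then $w_{t+1}(V)\lesssim w_t(V)$, and so
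$$
\sum_v w(v)\prod_{t=1}^T|\Lambda_t(v)|=w_{T+1}(V)\lesssim w(V). \tag{5.3}
$$

Each vertex $v$ now discards the $q$ longest of its $T$ lists. Let $\Lambda(v)$ be the union of the others. The members of a set of at most $k$ vertices discard at most $kq<T$ indices in total, so they all keep their lists from one common $\Lambda_t$. Thus $\Lambda$ is a $k$-hub system.

All lists are non-empty, and no kept list is longer than a discarded one. Hence $|\Lambda(v)|^q\le T^q\prod_t|\Lambda_t(v)|$. Both bounds of the theorem follow from (5.3) and (5.1). ∎

## 6. The Join Algorithm

For $X\in U\subseteq\mathit{attset}(\mathcal Q)$ and $x\in V$, let $n_{U,X}(x)$ be the number of tuples in $\mathit{Join}(\mathcal Q)[U]$ that have value $x$ on $X$. The algorithm has three steps:

1. Estimate all the numbers $n_{U,X}(x)$.
2. Compute a hub system weighted by the estimates.
3. Evaluate the resulting hierarchical joins.

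**Step 1.** The numbers $n_{U,X}(x)$ count *distinct* projections. We estimate them through maxima, which are insensitive to duplicates.

**Lemma 6.1.** *In $O(1)$ rounds we can compute integers $\hat n_{U,X}(x)$ that vanish exactly when $n_{U,X}(x)$ does. W.h.p., the load is $\lesssim (m/p)\log m$ and, for all $U$, $X$, and $x$,*
$$
n_{U,X}(x)\le\hat n_{U,X}(x)\le O(\log^k m)\cdot n_{U,X}(x).
$$

*Proof.* Fix $U$ and $X$. For each $Y\in U\setminus\{X\}$ and $v\in V$, draw an independent exponential variable $\xi_Y(v)$ of mean 1. With $B=16k|V|$, set
$$
r_Y(v)=\big\lceil\min\{1/\xi_Y(v),\,B\}\big\rceil .
$$
Let $\mu(x)$ be the maximum of $\prod_{Y\in U\setminus\{X\}}r_Y(\boldsymbol u(Y))$ over all $\boldsymbol u\in\mathit{Join}(\mathcal Q)$ with $\boldsymbol u(X)=x$. If there is no such tuple, let $\mu(x)=0$.

*Computation.* Apply Theorem 5.1 with $w\equiv1$ and $q=k$, and build the joins $\mathcal Q_F$. By Lemma 4.1, it suffices to compute the maxima within each $\mathcal Q_F$. The forest $F$, with its roots linked arbitrarily into a tree, is a join tree of $\mathcal Q_F$. Attach the factor $r_Y$ to the tuples of $T_Y$, and run the usual dynamic program [Yan81] toward $T_X$, using maximum and product. Each tree edge costs one aggregation and one lookup. A final aggregation by $X$ gives all the values $\mu(x)$. This procedure is linear.

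*Lower tail.* For a non-empty set $S$ of tuples over some $U'\subseteq U\setminus\{X\}$, define
$$
M(S)=\max_{\boldsymbol u\in S}\ \prod_{Y\in U'}\frac1{\xi_Y(\boldsymbol u(Y))}.
$$
We show by induction on $|U'|$ that $\mathbf E[1/M(S)]\le1/|S|$. If $U'=\emptyset$, both sides equal 1. Otherwise, pick $Y\in U'$. For each value $v$ on $Y$ in $S$, let $S_v$ consist of the tuples with that value, projected on $U'\setminus\{Y\}$.

Condition on the variables of all attributes except $Y$. Then $1/M(S)=\min_v\xi_Y(v)/M(S_v)$ is exponential with rate $\sum_vM(S_v)$. By Cauchy–Schwarz, its mean satisfies
$$
\frac1{\sum_vM(S_v)}\le\frac1{|S|^2}\sum_v\frac{|S_v|^2}{M(S_v)}.
$$
By the inductive hypothesis, the right-hand side has expectation at most $\sum_v|S_v|/|S|^2=1/|S|$, as claimed.

Now suppose that $n=n_{U,X}(x)>0$. Let $S$ consist of the $n$ tuples being counted, projected on $U\setminus\{X\}$. Markov's inequality gives $\Pr[M(S)<n/8]\le1/8$. Since $\Pr[1/\xi_Y(v)>t]\le1/t$, with probability at least $15/16$ no variable is truncated at $B$, in which case $\mu(x)\ge M(S)$. Hence $\Pr[\mu(x)<n/8]\le3/16$.

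*Upper tail.* The same tail bound gives $\mathbf E[r_Y(v)]\le2+\ln B$. Bounding the maximum by the sum over $S$, we get $\mathbf E[\mu(x)]\le n(2+\ln B)^k$. So $\mu(x)$ exceeds $16n(2+\ln B)^k$ with probability at most $1/16$.

Both bounds hold together with probability at least $3/4$. Run $\Theta(\log m)$ independent copies in parallel, and let $\hat n_{U,X}(x)$ be 8 times the median. The lemma follows from the Chernoff and union bounds. ∎

**Step 2.** If all the estimates vanish, the result is empty and we stop. Otherwise, let $\hat N_{U,X}=\sum_x\hat n_{U,X}(x)$, which is positive, and define
$$
w(x)=1+\sum_U\sum_{X\in U}\left\lceil\frac{m\cdot\hat n_{U,X}(x)}{\hat N_{U,X}}\right\rceil .
$$
This is a weight function with $w(V)=O(m)$. Apply Theorem 5.1 to it with $q=k$, and rebuild the joins $\mathcal Q_F$ from the new hub system $\Lambda$.

**Lemma 6.2.** *Suppose that the estimates obey the inequalities of Lemma 6.1. Then, for every $F$ and every non-empty $U\subseteq\mathit{attset}(\mathcal Q)$,*
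$$
\big|\mathit{Join}(\mathcal Q_F)[\mathit{anc}(U)]\big|\ \lesssim\ \log^km\cdot\big|\mathit{Join}(\mathcal Q)[U]\big| .
$$

*Proof.* Every tuple counted on the left extends some $\boldsymbol u\in\mathit{Join}(\mathcal Q)[U]$. Assign to each attribute of $\mathit{anc}(U)\setminus U$ a descendant $X\in U$. The value on that attribute must come from $\Lambda(\boldsymbol u(X))$. So $\boldsymbol u$ has at most $\max_{X\in U}|\Lambda(\boldsymbol u(X))|^k$ extensions. Replacing the maximum by a sum, and summing over $\boldsymbol u$, bounds the left-hand side by
$$
\sum_{X\in U}\sum_x n_{U,X}(x)\,|\Lambda(x)|^k\ \le\ \sum_{X\in U}\frac{\hat N_{U,X}}m\sum_xw(x)\,|\Lambda(x)|^k\ \lesssim\ \sum_{X\in U}\hat N_{U,X}.
$$
Finally, $\hat N_{U,X}=O(\log^km)\cdot|\mathit{Join}(\mathcal Q)[U]|$ by Lemma 6.1. ∎

**Step 3.** Evaluate every $\mathcal Q_F$ with Lemma 3.1. By Lemma 4.1, this produces exactly $\mathit{Join}(\mathcal Q)$, and each $\mathcal Q_F$ has $\lesssim m$ input tuples. Every non-empty $\mathcal S\subseteq\mathcal Q_F$ has the form $\{T_X\mid X\in U\}$, with $|\mathcal S|=|U|$ and $\mathit{attset}(\mathcal S)=\mathit{anc}(U)$. By Lemma 6.2, the maximum in Lemma 3.1 is therefore $\lesssim\log^km\cdot L_{cp}(\mathcal Q)$ w.h.p. We have proved our main result.

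**Theorem 6.3.** *Let $k$, $|\mathcal Q|$, and $\epsilon>0$ be constants, and let $p\le m^{1-\epsilon}$. There is a constant-round algorithm that always evaluates $\mathcal Q$ correctly and, w.h.p., has load*
$$
\tilde O\big(c^{O(1)}\,(m/p+L_{cp}(\mathcal Q))\big),
$$
*where $c$ is the weak $k$-coloring number of the data graph. The algorithm is not given $c$. If the data graph belongs to a fixed class of bounded expansion, the load is $\tilde O(m/p+L_{cp}(\mathcal Q))$.*

In (1.1), the terms with $|U|=1$ are at most $m/p$, and the others are at most $\max\{1,\sqrt{\mathrm{OUT}/p}\}$. This gives the output-sensitive bound stated in Section 1.3.

## 7. Lower Bounds

In this section, $m$ is the exact input size. A *renaming* of $\mathcal Q$ applies an injection $\phi:V\to\{1,\dots,km^2\}$ to all the values and leaves each tuple on its machine. It changes none of $m$, $c$, and $L_{cp}$.

A constant-round algorithm *handles $\mathcal Q$ with load $L$* if, on every renaming of $\mathcal Q$, it is correct and has load at most $L$ with probability at least $1/2$. The algorithm may be tailored to $\mathcal Q$, and its messages may be arbitrary bit strings.

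**Lemma 7.1.** *If an algorithm handles $\mathcal Q$ with load $L$, then there are sets $V_1,\dots,V_p\subseteq V$, each of size $O(L+m/p)$, such that every result tuple has all its values in one of them.*

*Proof.* Choose $\phi$ uniformly at random. By averaging, we can fix the algorithm's random bits so that it succeeds with probability at least $1/2$ over $\phi$.

The output of a machine is now determined by its *view*: its index, its initial data, and the messages it receives, including their senders and rounds. In a successful run, a view can be encoded in $s=O((L+m/p)\log m)$ bits. For a view $\sigma$, let $Y_\sigma$ be the set of values in its output. A view that occurs in a correct run satisfies $Y_\sigma\subseteq\phi(V)$.

Since $|V|\le km$, a fixed set $Y$ lies inside $\phi(V)$ with probability at most $m^{-|Y|}$. Put $t=\lceil(s+2)/\log_2m\rceil=O(L+m/p)$. The probability that one of the $2^s$ views has both $|Y_\sigma|\ge t$ and $Y_\sigma\subseteq\phi(V)$ is at most $2^sm^{-t}\le1/4$.

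Hence, for some $\phi$, the run succeeds and the output of each machine contains fewer than $t$ distinct values. Let $V_i$ be the preimage under $\phi$ of the values output by machine $i$. ∎

Sets of size at most $t$ account for at most $p\,t^{|U|}$ tuples of $\mathit{Join}(\mathcal Q)[U]$. We conclude:

**Theorem 7.2.** *For every join $\mathcal Q$, an algorithm that handles $\mathcal Q$ with load $L$ satisfies $L+m/p=\Omega(L_{cp}(\mathcal Q))$.*

We can now answer the question raised in Section 1.

**Theorem 7.3.** *Let $\mathscr C$ be a subgraph-closed class of graphs.*

1. *If $\mathscr C$ is nowhere dense, then for every $\delta>0$ the algorithm of Theorem 6.3 has load $O(m^\delta(m/p+L_{cp}))$ w.h.p. on all joins whose data graph is in $\mathscr C$.*
2. *Otherwise, there is a fixed cycle of binary relations that has arbitrarily large instances with data graph in $\mathscr C$ and the following property. For every $p\le\sqrt m$, we have $L_{cp}=O(m/p)$, yet an algorithm that handles the instance with load $L$ satisfies $L+m/p=\Omega(m/p^{2/3})$.*

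*Proof.* Part 1 follows from Theorem 6.3 and Lemma 2.1.

For Part 2, there is an $r\ge1$ such that $\mathscr C$ contains the $r$-subdivision $G$ of the complete tripartite graph $K_{n,n,n}$ for every $n$. Take as attributes the vertices of the $r$-subdivided triangle. The natural map from $G$ onto this cycle splits the edges of $G$ into $3(r+1)$ binary relations of size $n^2$ each. Thus $m=\Theta(n^2)$, and the result tuples correspond to the $n^3$ triangles of $K_{n,n,n}$. Since $p=O(n)$,
$$
L_{cp}\le\max\big\{n^2/p,\ \sqrt{n^3/p}\big\}=O(m/p).
$$

A set of $t$ values contains subdivision vertices of at most $t$ edges of $K_{n,n,n}$. These edges span at most $t^{3/2}$ triangles [AGM13]. If the sets of Lemma 7.1 have size at most $t$, then $p\,t^{3/2}\ge n^3$, that is, $t=\Omega(m/p^{2/3})$. ∎

At $p=\lfloor\sqrt m\rfloor$, the gap in Part 2 is $\Omega(m^{1/6})$.

**Subgraph Enumeration.** Let $P$ be a fixed pattern with $k$ vertices, none of them isolated. Let $\mathit{Emb}$ be the set of injective homomorphisms from $P$ into an $m$-edge graph $G$. We regard $\mathit{Emb}$ as a relation over the vertices of $P$, and define $L_{cp}$ by (1.1) with $\mathit{Emb}$ in place of $\mathit{Join}(\mathcal Q)$.

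For a planar $P$, the maximum number of copies of $P$ in an $n$-vertex planar graph is $\Theta(n^f)$, where the integer $f\ge1$ is the flap number of $P$ [HJW22, Theorem 1.2].

**Corollary 7.4.** *Let $p\le m^{1-\epsilon}$.*

1. *On a fixed class of bounded expansion, $\mathit{Emb}$ can be produced w.h.p. in constant rounds with load $\tilde O(m/p+L_{cp})$. An algorithm that handles $G$ with load $L$ satisfies $L+m/p=\Omega(L_{cp})$.*
2. *If $P$ and $G$ are planar, this load is $\tilde O(m/p^{1/f})$. There are arbitrarily large planar graphs that require $L+m/p=\Omega(m/p^{1/f})$.*

*Proof.* We use color coding [AYZ95]. Color each vertex of $G$ with a uniformly random vertex of $P$. For each edge $\{X,Y\}$ of $P$, form a relation from the edges of $G$ whose ends have colors $X$ and $Y$. The resulting join has at most $m$ tuples, and its data graph is a subgraph of $G$. Its result is a subset of $\mathit{Emb}$ that contains each member with probability $k^{-k}$. Applying Theorem 6.3 to $O(\log m)$ independent colorings in parallel proves the upper bound in Part 1.

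The proof of Lemma 7.1 needs only that a correct output mentions no value outside the input. It therefore applies to $\mathit{Emb}$, and gives the lower bound in Part 1.

In Part 2, $|\mathit{Emb}[U]|=O(m^{\min\{|U|,f\}})$, so $L_{cp}=O(m/p^{1/f})$. For the lower bound, take an $n$-vertex planar graph with $\Omega(n^f)$ copies of $P$; it has $m=O(n)$ edges. Any $t$ of its vertices induce a planar graph, which contains $O(t^f)$ copies. Lemma 7.1 then forces $p\,(L+m/p)^f=\Omega(m^f)$. ∎

## 8. Concluding Remarks

On data of bounded expansion, the cartesian product formula determines the load of every join on every instance, up to a polylogarithmic factor and the additive term $m/p$. If subpolynomial factors are ignored, then among subgraph-closed classes this remains true precisely for the nowhere dense ones. We end with two remarks.

- The results extend to computing $\mathit{Join}(\mathcal Q)[Z]$ for a non-empty set $Z$ of output attributes, as long as a tuple may be reported by several machines. In Step 3, first use semi-joins to remove the tuples of $\mathcal Q_F$ that contribute to no result. The hierarchical join $\{T_X\mid X\in Z\}$ then has result $\mathit{Join}(\mathcal Q_F)[\mathit{anc}(Z)]$. Evaluate it and project locally. Lemmas 6.2 and 7.1 show that Theorems 6.3 and 7.2 hold with the maximum in (1.1) restricted to $U\subseteq Z$.

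- The number of rounds and the exponent of $c$ grow quickly with $k$ and $1/\epsilon$, and we have not tried to reduce them. We do not know whether the polylogarithmic factor or the randomization can be removed. Theorem 7.3 shows that (1.1) is the wrong benchmark beyond nowhere dense classes, but it leaves open whether some larger per-instance bound can be matched there.
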